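# AuditedX: optimal error compensation for nonlinear optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error compensation allows distributed training to send very few bits without letting compression errors pile up. For SGD and for variance reduced algorithms built on a moving average, the accumulated error stays bounded however long training lasts. These update rules are linear in the gradient, while Adam, Muon and clipping are not. We determine how well such rules can be compensated by any protocol. We propose AuditedX, which runs any Lipschitz rule with fading memory at one bit per coordinate and drifts by only $O(\sqrt T)$ steps in $T$ rounds. We then prove a dichotomy for analytic rules and for Lipschitz functions of the momentum. Either the rule is preconditioned SGD up to a constant and a bounded correction, and ordinary error feedback keeps the drift bounded, or every fixed-rate protocol drifts by $\Omega(\sqrt T)$ steps. Finally, we show that keeping the drift of Adam bounded costs $\frac14\log_2T\pm O(\log\log T)$ bits per coordinate per round.

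## 1 Introduction

Error compensation adds the error of each compression to the next message (Seide et al., 2014; Stich et al., 2018). Its analysis compares the compressed model $x_t$ with an auxiliary model $\hat x_t$, which the exact optimizer would produce from the same gradients. For SGD the errors telescope, so the *drift* $x_t-\hat x_t$ does not grow. Tang, Li, Liu and Yan (2021) sharpened this for Momentum SGD, STORM and IGT. Their method, ErrorCompensatedX, feeds back two past errors, and all that remains in the drift is the most recent one. We say that an optimizer is *fully compensated* when its drift stays bounded.

These arguments use the linearity of the optimizer X. The usual error feedback is known to fail for Adam (Tang, Gan et al., 2021), but that is the failure of one scheme. A protocol with longer memory, extra messages or interaction might still succeed. This leads to the question: **for which optimizers X does full compensation exist, and what is the best that can be done for the others?** Our contributions are as follows.

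- We propose AuditedX, a compensation method for every Lipschitz update rule with fading memory. With one bit per coordinate in each direction, its drift is a martingale plus a bounded term, hence $O(\sqrt T)$. Consequently the descent inequality of X keeps the form
$$\frac1T\sum_{t=1}^T\mathbb E\langle\nabla f(x_{t-1}),u_t\rangle\le\mathcal R_{\text{uncompressed}}+\mathcal R_\epsilon,$$
where $u_t$ is the *exact* update and $\mathcal R_\epsilon$ vanishes with the learning rate.
- We prove that nothing lies between bounded drift and $\sqrt T$ drift, for analytic rules and for Lipschitz functions of the momentum. If any fixed-rate protocol achieves $o(\sqrt T)$, then ordinary error feedback already achieves $O(1)$. We characterize the rules for which this happens.
- We find the price of full compensation. About $\frac14\log_2T$ bits per coordinate suffice for every analytic rule, and the constant $\frac14$ is optimal for Adam and RMSProp.

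To our knowledge, these are the first bounds on compensation that cover general nonlinear optimizers and all protocols.

## 2 Related Works

**Error Compensation.** Error feedback is first-order sigma-delta modulation (Inose et al., 1962). Stich et al. (2018) and Karimireddy et al. (2019) analyzed it for SGD. Filters matched to momentum appear in ErrorCompensatedX and, for one worker, in Lin et al. (2022). Later methods obtain convergence rates for compressed variance reduction without a bounded-error assumption (Gorbunov et al., 2021; Fatkhullin et al., 2023). Linearized error propagation is used by Khirirat et al. (2021) and Xie et al. (2026).

**Compressed Adaptive Optimization.** 1-bit Adam freezes the second moment so that the rule becomes linear (Tang, Gan et al., 2021), and 0/1 Adam updates it rarely (Lu et al., 2023). Li et al. (2022) prove convergence of AMSGrad fed with compensated gradients. These works show that a modified algorithm converges. We ask how closely the original algorithm can be followed.

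**Debiasing and Communication Complexity.** Our audits use the multilevel debiasing of McLeish (2011) and Rhee and Glynn (2015), which Zukerman et al. (2025) applied to gradient compressors. We apply it to the output of a stateful optimizer, under a hard budget in every round.

For the rule $u=g^2$, our problem is inner product estimation, where a $\sqrt T$ barrier is known from the Gap-Hamming problem (Chakrabarti and Regev, 2012; see also Alon and Klartag, 2017). Our singular value argument is in the spirit of Vidick (2012). For nonsmooth rules we use the conditioning of Barak et al. (2013) and the hidden-scale idea behind lower bounds for Greater-Than (Viola, 2015; Braverman and Weinstein, 2016). Related composition theorems for Boolean functions are due to Sawettamalya and Yu (2025, 2026).

## 3 Algorithm Design

### 3.1 Background

There are $n\ge2$ workers and a server, minimizing $f(x)=\frac1n\sum_i\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi)$ over $\mathbb R^d$. In round $t$, worker $i$ computes a vector $g_t^{(i)}$, typically $\nabla F(x_{t-1};\xi_t^{(i)})$. A fixed number of bits can only cover a bounded range, so we assume $g_t^{(i)}\in[-1,1]^d$. Otherwise this *stream* is arbitrary and may depend on the whole past. Let $g_t=\frac1n\sum_ig_t^{(i)}$, with $g_t=0$ for $t\le0$.

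An optimizer X is a map $\Phi$ from gradient histories to updates:
$$u_t=\Phi(g_t,g_{t-1},\dots),\qquad \hat x_t=x_0-\gamma\sum_{s=1}^tu_s.\tag{1}$$
Table 1 gives examples. We call X *coordinatewise* if it applies one scalar rule to every coordinate.

| X | $u_t$ | Optimal drift at a fixed rate |
|---|---|---|
| SGD | $g_t$ | $O(1)$ |
| Momentum SGD, STORM, IGT | $v_t$ | $O(1)$ |
| Clipped SGD or momentum | $\mathrm{clip}(v_t)$ | $\Theta(\sqrt T)$ |
| Normalized momentum | $v_t/\sqrt{\lVert v_t\rVert^2+\nu}$ | $\Theta(\sqrt T)$ |
| Adam, RMSProp | $v_t/\sqrt{s_t+\nu}$ | $\Theta(\sqrt T)$ |

*Table 1: Here $v_t=(1-\alpha)v_{t-1}+\alpha g_t$ and $s_t=(1-\beta)s_{t-1}+\beta g_t^2$, with $\alpha,\beta\in(0,1]$ and $\nu>0$. For STORM and IGT, $g_t$ is the corrected or extrapolated gradient.*

**Assumption 1 (fading memory).** There are $\Lambda>0$ and $\theta\in(0,1)$ such that, for all histories $z,z'$,
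$$\|\Phi(z)-\Phi(z')\|_\infty\le\Lambda(1-\theta)\sum_{j\ge0}\theta^j\|z_j-z_j'\|_\infty.\tag{2}$$
We write $w=\lceil1/(1-\theta)\rceil$.

In a *protocol of rate $R$*, where $R\ge1$ is an integer, each worker sends $Rd$ bits per round and the server then broadcasts $Rd$ bits. All nodes see fresh shared random draws in each round. The model $x_t$ is a function of the broadcasts and these draws. Memory and computation are unrestricted. The optimal drift per coordinate, measured in steps, is
$$D(T,R)=\inf_{\text{protocols}}\ \sup_{\text{streams}}\ \max_{t\le T}\ \frac{(\mathbb E\|x_t-\hat x_t\|^2)^{1/2}}{\gamma\sqrt d}.$$
The *price of full compensation* is $R^*(T)=\min\{R:D(T,R)\le1\}$.

Ordinary error feedback with range $A$ works on each coordinate as follows. Let $Q$ round to the nearest of $2^R$ equally spaced points from $-A$ to $A$. Given $|y_t|\le A$ and $\delta_0=0$, send $\tilde y_t=Q(y_t+\delta_{t-1})$ and keep $\delta_t=y_t+\delta_{t-1}-\tilde y_t$. By induction,
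$$\sum_{s\le t}(y_s-\tilde y_s)=\delta_t,\qquad|\delta_t|\le\frac{A}{2^R-1}.\tag{3}$$

This preserves sums but not nonlinear statistics. Suppose every worker holds the constant $z\in(0,1)$ and $R=1$. Then Adam sees only the values $\pm1$. Its average update becomes $z/\sqrt{1+\nu}$ instead of $z/\sqrt{z^2+\nu}$, so the drift is linear in $T$.

### 3.2 Proposed AuditedX

The server runs X on rounded gradients. From time to time it *audits* a random past round: it collects more digits, measures the error it made there, and applies a reweighted correction. More precise audits are rarer. Their corrections arrive late, which is harmless because the model depends only on the sum of the updates.

Let $q_k$ round each coordinate to the midpoint of one of $2^k$ equal subintervals of $[-1,1]$. Put $g_t^{[k]}=\frac1n\sum_iq_k(g_t^{(i)})$ for $t\ge1$, and $g_t^{[k]}=0$ otherwise. For $j\ge0$ let $k_j=R-1+2j$. Let $u_t^{[0]}$ be the output of X on the stream $g^{[k_0]}$. For $j\ge1$ define
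$$u_t^{[j]}=\Phi\big(g_t^{[k_j]},\dots,g_{t-wk_j+1}^{[k_j]},0,0,\dots\big),\qquad c_t^{[j]}=u_t^{[j]}-u_t^{[j-1]}.$$
The server can compute $c_t^{[j]}$ after receiving $wk_j^2$ bits per coordinate from each worker.

Level $j\ge1$ owns the rounds that are odd multiples of $2^{j-1}$, so each round has exactly one owner. Level $j$ divides time into epochs of length $E_j=2^jwk_j^2$. It owns exactly $wk_j^2$ rounds of each epoch, which is enough for one audit.

> **Algorithm 1: AuditedX, round $t$**
>
> 1. **On worker $i$:** send $q_{k_0}(g_t^{(i)})$, using $R-1$ bits per coordinate. Use the remaining bit for the open audit, if any, of the level that owns round $t$.
> 2. **On the server:** set $\tilde u_t=u_t^{[0]}$. For each level $j$ whose epoch ends now and which has an open audit of round $\tau_j$, add $E_jc_{\tau_j}^{[j]}$ to $\tilde u_t$ and close the audit.
> 3. **On the server:** broadcast $\tilde u_t-\Phi(0)$ by error feedback with range $\Lambda+\epsilon$, where $\epsilon=480\Lambda wR^22^{-R}$.
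> 4. **On all nodes:** set $x_t=x_{t-1}-\gamma(\Phi(0)+\text{broadcast})$. For each level $j$ whose epoch ends now, draw $\tau_j$ uniformly from that epoch and open its audit.

The algorithm does not need to know $T$. Below, $\|\cdot\|$ is the Euclidean norm and $f^*=\inf f$. The constants $c,C>0$ may depend on X and $n$ and may change from line to line.

## 4 Theoretical Analysis

We first bound the drift of AuditedX, then show that it is optimal, and finally apply the results to particular optimizers. Proofs are in the supplementary.

### 4.1 Drift of General Algorithms

**Theorem 1.** *Under Assumption 1, for every $R\ge1$ and every stream, AuditedX satisfies*
$$x_t-\hat x_t=-\gamma\Big(\sum_{s\le t}\zeta_s+e_t\Big),\qquad\|\zeta_t\|_\infty\le2\epsilon,\quad\|e_t\|_\infty\le4\epsilon,$$
*where $\zeta_t$ has mean zero given the past and the gradients of round $t$. In particular, $D(T,R)\le6\epsilon\sqrt T$.*

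This has two consequences for training.

**Corollary 2.** *Run AuditedX under Assumption 1.*

*(a) If $f$ is $L$-smooth, then*
$$\frac1T\sum_{t=1}^T\mathbb E\langle\nabla f(x_{t-1}),u_t\rangle\le\underbrace{\frac{f(x_0)-f^*}{\gamma T}+\frac{L\gamma}T\sum_{t=1}^T\mathbb E\|u_t\|^2}_{\mathcal R_{\text{uncompressed}}}+\underbrace{10L\gamma d\epsilon^2}_{\mathcal R_\epsilon}.$$

*(b) Suppose $g_t^{(i)}=\nabla F(x_{t-1};\xi_t^{(i)})$ and each $\nabla F(\cdot;\xi)$ is $L_F$-Lipschitz in $\|\cdot\|_\infty$. Let $x_t^\circ$ be the uncompressed run on the same samples. Then*
$$\mathbb E\|x_T-x_T^\circ\|_\infty\le8\gamma\epsilon\sqrt{T\ln(2d)}\;e^{\gamma\Lambda L_FT}.$$

For fixed $\gamma T$, the one-bit run is therefore within $O(\sqrt\gamma)$ of the true uncompressed run.

We call X **quasi-linear** if there are a matrix $A$ and a vector $u_*$ such that $\sum_{t\le T}(u_t-Ag_t-u_*)$ is bounded uniformly over all $T$ and all streams. Such a rule is SGD with a fixed preconditioner, up to a constant and a bounded correction.

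**Assumption 2 (analytic rule).** For some $r\in(0,1]$, $\Phi$ extends to histories whose entries are complex numbers within distance $r$ of $[-1,1]$. The extension is holomorphic in any finite set of entries and satisfies (2).

**Theorem 3 (dichotomy).** *Suppose Assumption 1 holds.*

1. *If X is quasi-linear, ordinary error feedback gives $D(T,R)\le8\Lambda w2^{-R}$ for all $T$.*
2. *If X satisfies Assumption 2 and is not quasi-linear, there are $C,T_0$ such that $D(T,R)\ge2^{-CR}\sqrt T$ for all $R\ge1$ and $T\ge T_0$. For coordinatewise rules, $C$ and $T_0$ do not depend on $d$.*
3. *Let $u_t=U(v_t)$, where $U$ is not affine on $[-1,1]^d$. Then for every $R$ there is $c_R>0$ with $D(T,R)\ge c_R\sqrt T$ for all large $T$.*

*In cases 2 and 3, $D(T,R)=\Theta(\sqrt T)$ for every fixed $R$.*

The lower bounds hold even if broadcasts are free. Part 2 holds when the $g_t^{(i)}$ are i.i.d. uniform on the cube. These are gradients of the losses $F(x;\xi)=\langle\xi,x\rangle$, for which $\hat x_t=x_t^\circ$. So the order $\sqrt\gamma$ above is also optimal for these rules.

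Some continuity is needed in Theorem 1. Take $d=1$ and $u_t=\mathrm{sign}(g_t)$, and let two workers hold constants $a$ and $-b$ and the others zero. A drift of at most $T/2$ would compare $a$ with $b$ correctly with probability $3/4$. Comparing $k$-bit numbers with this probability needs $\Omega(\log k)$ bits (Viola, 2015), and $k$ is arbitrary. Hence $D(T,R)\ge T/2$ for this rule.

We now let the rate grow with $T$. Perturb the two-sided constant stream $z$ of a scalar rule by a finitely supported sequence $y$. Let $Q_z(y)$ be the second-order term in the resulting change of $\sum_tu_t$. The rule has **definite curvature** if $|Q_z(y)|\ge c\|y\|^2$ for some $z\in(-1,1)$, some $c>0$, and all $y$.

**Theorem 4 (price of full compensation).** *Under Assumption 2,*
$$R^*(T)\le\tfrac14\log_2T+O(\log\log T).$$
*If X is also coordinatewise with definite curvature, then, with constants independent of $d$,*
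$$R^*(T)=\tfrac14\log_2T\pm O(\log\log T).$$

For comparison, plain rounding guarantees bounded drift at about $\log_2T$ bits, and Theorem 1 at about $\frac12\log_2T$. The last factor of two comes from applying error feedback to the linearization of X and auditing only the remainder.

### 4.2 Drift for Different Update Rules

#### 4.2.1 Momentum SGD, STORM and IGT

For constant $\alpha$ we have $\sum_{t\le T}v_t=\sum_{t\le T}g_t-\frac{1-\alpha}\alpha v_T$. These rules are quasi-linear, so $R^*(T)=O(1)$. ErrorCompensatedX improves the dependence of their bounded drift on $\alpha$.

#### 4.2.2 Adam and RMSProp

**Corollary 5.** *For Adam as in Table 1, including RMSProp ($\alpha=1$), we have $D(T,R)=\Theta(\sqrt T)$ at every fixed rate, and $R^*(T)=\frac14\log_2T\pm O(\log\log T)$.*

#### 4.2.3 Clipping, Normalization and Matrix Methods

We take Muon with finitely many Newton–Schulz steps applied to $v_t/\sqrt{\|v_t\|^2+\nu}$. We take Shampoo with moving-average statistics and damping $\nu I$.

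**Corollary 6.** *Normalized momentum, Muon and Shampoo have $D(T,R)=\Theta(\sqrt T)$ at every fixed rate, and $R^*(T)=\Theta(\log T)$. Clipping by norm or by coordinate, with threshold in $(0,1)$, has $D(T,R)=\Theta(\sqrt T)$ at every fixed rate.*

## 5 Conclusion and Remarks

Among the rules covered by Theorem 3, full compensation at a fixed rate exists exactly for the quasi-linear ones. For the others the optimal drift is $\Theta(\sqrt T)$, and AuditedX attains it.

Our lower bounds concern fidelity to X. They do not say that a different compressed algorithm must converge more slowly. AuditedX stores past gradients and its constants grow with the memory length $w$; we have not evaluated it experimentally. The dichotomy remains open for Lipschitz rules that are neither analytic nor functions of the momentum.

# Supplementary

## A Updating Rule of AuditedX

**Proof of Theorem 1.** Rounding to $k$ digits changes an entry by at most $2^{-k}$, and $\theta^w\le1/2$. So (2) gives $\|u_t^{[j]}-u_t\|_\infty\le2\Lambda2^{-k_j}$. Hence
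$$u_t=u_t^{[0]}+\sum_{j\ge1}c_t^{[j]},\qquad\|c_t^{[j]}\|_\infty\le10\Lambda2^{-k_j}.$$
Moreover,
$$\sum_{j\ge1}E_j\cdot10\Lambda2^{-k_j}=20\Lambda w2^{-R}\sum_{j\ge1}k_j^22^{-j}=20\Lambda w2^{-R}\big((R+3)^2+8\big)\le\epsilon.\tag{4}$$

Using the indices $\tau_j$ drawn in round $t$, define
$$\zeta_t=\sum_{j:\,E_j\mid t}\Big(E_jc_{\tau_j}^{[j]}-\sum_{s=t-E_j+1}^tc_s^{[j]}\Big).$$
Each $\tau_j$ is drawn after all gradients of its epoch are fixed, so $\zeta_t$ has conditional mean zero. By (4), $\|\zeta_t\|_\infty\le2\epsilon$.

In $\sum_{s\le t}(u_s+\zeta_s-\tilde u_s)$, level $j$ leaves only two terms. One is the correction of its open audit. The other is the sum of $c_s^{[j]}$ over its unfinished epoch. By (4), the total has sup norm at most $2\epsilon$.

Finally, $\|\tilde u_t-\Phi(0)\|_\infty\le\Lambda+\epsilon$. By (3), the broadcasts add at most $(\Lambda+\epsilon)/(2^R-1)\le2\epsilon$. This proves the decomposition. Martingale increments are orthogonal, so $D\le2\epsilon\sqrt T+4\epsilon$. ∎

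## B General Properties of Rules and Protocols

For a stream $z=(z_1,\dots,z_m)$ continued by zeros, define the total displacement and its tail by
$$S(z)=\sum_{t\ge1}(u_t-\Phi(0)),\qquad S_{\rm tail}(z)=\sum_{t>m}(u_t-\Phi(0)).$$
By (2) both series converge, and $S_{\rm tail}$ is $\Lambda w$-Lipschitz in the sup norm, with $S_{\rm tail}(0)=0$.

**Lemma 7.** *The following are equivalent: (a) X is quasi-linear; (b) $S$ is affine on streams of each length; (c) $S(z)=A\sum_sz_s$ for a fixed matrix $A$.*

*Proof.* Clearly (c) implies (b). Under (b), $S(z)=\sum_sA_sz_s$ because $S(0)=0$. Prefixing zeros does not change $S$, so all the $A_s$ are equal. This gives (c). Under (c),
$$\sum_{t\le m}u_t=m\Phi(0)+A\sum_{t\le m}z_t-S_{\rm tail}(z),\tag{5}$$
which gives (a).

Under (a), the zero stream shows that $u_*=\Phi(0)$. Concatenate $N$ copies of $z$, each followed by $\ell$ zeros, and let $\ell\to\infty$. By (2), the sum of $u_t-\Phi(0)$ tends to $NS(z)$. So $N(S(z)-A\sum_sz_s)$ is bounded in $N$, which gives (c). ∎

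Fix an output coordinate and two scalar inputs $p,q$ in rounds $s\le s'$. For a real stream, possibly two-sided, and a horizon $T\le\infty$, let $H_{pq}=\sum_{t\le T}\partial_p\partial_qu_t$.

**Lemma 8.** *Under Assumption 2, the following hold.*

*(a) $|H_{pq}|\le C\theta^{s'-s}$.*

*(b) For each $\kappa>0$ there are $\ell,\rho>0$ with this property. If two streams differ by at most $\rho$ on $[s-\ell,s'+\ell]$, and both horizons are at least $s'+\ell$, then their values of $H_{pq}$ differ by at most $\kappa$.*

*(c) Perturb a real stream by variables $y$, at most two in each of the rounds $1,\dots,T$, each added to one entry with coefficient $1/n$. There is $r_0>0$ such that the Taylor coefficients $c_\mu$ of a coordinate of $\sum_{t=1}^Tu_t$ satisfy $\sum_{\mu\ne0}|c_\mu|r_0^{|\mu|}\le CT$.*

*Proof.* By (2), $|\partial_pu_t|\le\Lambda\theta^{t-s}$ on the complex neighborhood. Cauchy's estimate gives $|\partial_p\partial_qu_t|\le C\theta^{t-s}$. Summing over $t\ge s'$ proves (a).

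For (b), the terms with $t>s'+\ell_0$ total at most $C\theta^{\ell_0}$. For each other term, apply Cauchy's estimate to $y\mapsto\Phi(z+y)-\Phi(z'+y)$. If $\ell\ge\ell_0$, the term changes by at most $C(\rho+\theta^\ell)$. Choose $\ell_0$ first, and then $\ell$ and $\rho$.

For (c), switch on the perturbations of rounds $t,t-1,\dots,1$ one round at a time. The change in $u_t$ caused by round $t-j$ is holomorphic in at most $2(j+1)$ variables. It is bounded by $\Lambda\theta^j$ on the polydisc of radius $r$. By Cauchy's estimates, its weighted coefficient sum is at most $\Lambda\theta^j(1-r_0/r)^{-2(j+1)}$. Choose $r_0<r$ with $\theta<(1-r_0/r)^2$, and sum over $j$ and $t$. ∎

In the lower bounds we take $\gamma=1$ and $x_0=0$, and draw the stream at random. We fix the protocol's random draws. We also fix all inputs except a vector $a$ held by worker 1 and a vector $b$ held by worker 2. Let $Z$ be the messages of these two workers, and put $B=2RdT$.

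**Lemma 9.** *The transcript $Z$ takes at most $2^B$ values and determines $x_T$. Each event $\{Z=z\}$ is a product set in $(a,b)$. If $(a,b)$ is uniform on $[0,h]^K\times[0,h]^K$, the volume $V_Z$ of this set satisfies $\mathbb EV_Z^{1/K}\ge h^22^{-B/K}$.*

*Proof.* By induction on rounds, the messages of workers 1 and 2 determine all other messages. Given the earlier messages, the next message of worker 1 constrains only $a$, and that of worker 2 constrains only $b$. This gives the first claims. Finally $V_z=h^{2K}\mathbb P(Z=z)$ and $Z$ has entropy at most $B$, so Jensen's inequality gives the last claim. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 3, part 1

Each worker uses error feedback with range 1, and the server runs X on the average received stream. Put $\eta=1/(2^R-1)$. By (3), the received and true streams differ by at most $2\eta$, and their partial sums differ by at most $\eta$.

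Applying (2) to one-round streams gives $\|Ay\|_\infty\le\Lambda\|y\|_\infty$. By (5), the summed updates therefore differ by at most $\Lambda\eta+2\Lambda w\eta$. Broadcasting the update minus $\Phi(0)$ with range $\Lambda$ adds at most $\Lambda\eta$. The total is at most $8\Lambda w2^{-R}$. ∎

### C.2 Proof of Theorem 3, part 2

**Step 1: many copies of one curvature.** By Lemma 7, a coordinate of $S$ has a second derivative $\partial_p\partial_qS(z^*)=\lambda\ne0$. Here $z^*$ is a stream of some length $m$ with entries in $(-1,1)$. Let $G$ be the same coordinate of $\sum_{t\le T}u_t$.

Consider the pattern made of $\ell$ zeros, then $z^*$, then $\ell$ zeros. Draw all inputs independently and uniformly from $[-1,1]$, and cut time into blocks of length $2\ell+m$. Call a block *good* if every entry of every worker exceeds the corresponding pattern entry by a number in $[0,\rho]$. Let $K$ be the number of good blocks. In each good block, call two entries *active*: entry $p$ of worker 1 and entry $q$ of worker 2.

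Consider the $K\times K$ matrix of mixed derivatives of $G$ between the active entries of the two workers. Take $\ell$ large and $\rho$ small. By Lemma 8(b), its diagonal entries have magnitude at least $|\lambda|/(2n^2)$. By Lemma 8(a), its off-diagonal absolute row and column sums are at most $|\lambda|/(4n^2)$. So all its singular values are at least $c_0=|\lambda|/(4n^2)$.

The choices of $\ell$ and $\rho$ do not depend on $R$ or $T$. Blocks are good independently, with a fixed positive probability. Hence there are $\pi_0,T_0>0$ such that $K\ge\pi_0T$ with probability at least $1/2$ whenever $T\ge T_0$.

**Step 2: localization.** Split the range of each active entry into intervals of equal length $h\le r_0$. Condition on the set of good blocks, with $K\ge\pi_0T$. Condition also on all inactive entries and on the interval containing each active entry. The remaining offsets $a,b\in[0,h]^K$ are independent and uniform.

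Expand $G$ at $a=b=0$. It is a function of $a$, plus a function of $b$, plus $a^\top Hb$, plus monomials of degree at least three. The singular values of $H$ are at least $c_0$. By Lemma 8(c), the sup norms of those monomials sum to at most $C_1h^3T$.

**Step 3: singular values.** Given $Z$, the vectors $a$ and $b$ are independent by Lemma 9. Let $\Sigma_a,\Sigma_b$ be their conditional covariances. Let $\eta_Z$ be the conditional root mean square error of the protocol's estimate of $G$.

Regard $G(a,b)$ as the kernel of an operator from mean-zero $L^2$ functions of $b$ to mean-zero $L^2$ functions of $a$. Functions of $a$ alone or of $b$ alone contribute nothing to this operator. The estimate is constant given $Z$, so the Hilbert–Schmidt norm of the operator is at most $\eta_Z$. Its $K$ largest singular values therefore sum to at most $\sqrt K\eta_Z$.

The term $a^\top Hb$ gives an operator with the same nonzero singular values as $\Sigma_a^{1/2}H\Sigma_b^{1/2}$. By the arithmetic–geometric mean inequality, their sum is at least
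$$Kc_0(\det\Sigma_a\det\Sigma_b)^{1/(2K)}\ge\frac{Kc_0}{2\pi e}V_Z^{1/K}.$$
The second inequality holds because the Gaussian maximizes entropy for a given covariance.

Each remaining monomial gives an operator of rank at most one, whose norm is at most the sup norm of the monomial. The sum of the $K$ largest singular values is a norm, so
$$\sqrt K\,\eta_Z\ge\frac{Kc_0}{2\pi e}V_Z^{1/K}-C_1h^3T.$$
By Lemma 9 and $K\ge\pi_0T$,
$$\mathbb E\eta_Z\ge\sqrt K\,h^2\Big(\frac{c_0}{2\pi e}2^{-2Rd/\pi_0}-\frac{C_1h}{\pi_0}\Big).$$
Choose $h$ of order $2^{-2Rd/\pi_0}$, small enough that the second term is at most half the first. The error is then at least $c\,2^{-6Rd/\pi_0}\sqrt T$. Averaging over the conditioning proves the claim.

**Step 4: coordinatewise rules.** Define good blocks separately in each coordinate, so that $K\ge\pi_0dT$ with probability at least $1/2$. Let $G$ be a signed sum of all coordinates of $\sum_tu_t$. Averaging over signs shows that, for some choice, the protocol estimates $G$ with mean square error at most $\mathbb E\|x_T-\hat x_T\|^2$.

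Now $H$ is block diagonal, the remainder bound is $C_1h^3dT$, and $B/K\le2R/\pi_0$. Steps 2 and 3 give an error of at least $2^{-CR}\sqrt{dT}$, with $C$ independent of $d$. ∎

### C.3 Proof of Theorem 3, part 3

The nonlinearity may be a single kink, which independent inputs seldom approach. We therefore use inputs that nearly cancel, at a scale unknown to both workers.

**Step 1: reduction to a sum.** The map $U$ is continuous, so some coordinate of it is not affine on some segment in the open cube. Subtract the chord and, if necessary, change sign, so that all minimizers on the segment are interior. Then add a small linear term that makes the minimizer unique. All but countably many slopes do this, because the minimizer sets for different slopes are ordered along the line.

Let $v^*$ be this minimizer and $e$ the direction of the segment. Up to a sign and a constant, the chosen coordinate of $U(v^*+ye)$ is
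$$\varphi(y)=\psi(y)+\lambda y,\qquad\psi(0)=0,\quad\psi(y)>0\text{ for small }y\ne0.$$

A fixed number of rounds of constant input brings the momentum exactly to $v^*$. After that, for $y=a_k+b_k$, use the two inputs
$$v^*+\frac y\alpha e,\qquad v^*-\frac{(1-\alpha)y}\alpha e.$$
They move the momentum to $v^*+ye$ and then back to $v^*$. They are affine in $y$, so workers 1 and 2 can supply the $a_k$ and $b_k$ parts separately. All inputs stay in the cube if $a_k,b_k$ are small. For large $T$, the protocol must thus estimate $G=\sum_{k=1}^K\varphi(a_k+b_k)$ with $K\ge T/3$.

**Step 2: the inputs.** Fix an integer $M$ with $\log_2(\frac18\ln M)\ge48Rd+8$. We choose small numbers $y_1>\dots>y_{2M}>0$ inductively. For odd $i$, require that $y_i$ maximizes $\psi$ on $[0,y_i]$. For even $j$, require that $-y_j$ maximizes $\psi$ on $[-y_j,0]$. Such points exist arbitrarily close to zero.

For odd $i$ and even $j$, these requirements give $\psi(y_i-y_j)<\psi(y_i)+\psi(-y_j)$. By continuity, if each new $y_k$ is small enough, there is $\kappa>0$ such that
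$$\varphi(y_i-y_j)-\varphi(y_i-y_{j'})-\varphi(y_{i'}-y_j)+\varphi(y_{i'}-y_{j'})\le-\kappa\tag{6}$$
whenever $i,i'$ are odd, $j,j'$ are even, and $\max(i,j)<\min(i',j')$.

Draw the pairs $(a_k,b_k)=(y_i,-y_j)$ independently over $k$, with probability $\mu(i,j)\propto1/|i-j|$ for odd $i$ and even $j$. Let $\mu_0=\min\mu>0$. For fixed $j$ we have $\sum_i1/|i-j|\ge\frac12\ln M$, and the terms with $s\le|i-j|\le2s$ total at most 4. So for every $s\ge0$,
$$\mu\big(s\le|i-j|\le2s\ \big|\ j\big)\le8/\ln M.\tag{7}$$
The same bound holds given $i$.

**Step 3: splitting the error and the information.** Let $W_k=(Z,a_{<k},b_{>k})$. The pairs are independent and $\{Z=z\}$ is a product set. This gives three facts.

- Given $W_k$, the law of the $k$-th pair is proportional to $\mu(i,j)p(i)q(j)$, where we normalize $\max p=\max q=1$.
- Given $(Z,b,a_{\le k})$, the law of $a_{>k}$ depends only on $(W_k,a_k)$.
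- Given $(W_k,a_k,b_k)$, the law of $b_{<k}$ does not depend on $a_k$.

Let $\Delta_k=\mathbb E[G\mid Z,b,a_{\le k}]-\mathbb E[G\mid Z,b,a_{<k}]$. These are martingale differences, so the mean square error is at least $\sum_k\mathbb E\Delta_k^2$.

By the second fact, $\Delta_k$ equals $\varphi(a_k+b_k)$, plus a function of $(W_k,a_k)$, plus a function of $(W_k,b_{\le k})$. Average over $b_{<k}$, using the third fact and Jensen's inequality. For some functions $\chi_k,\chi_k'$ we obtain
$$\text{mean square error}\ge\sum_k\mathbb E\big(\varphi(a_k+b_k)+\chi_k(W_k,a_k)+\chi_k'(W_k,b_k)\big)^2.\tag{8}$$

Let $I_k=I(a_k;W_k\mid b_k)+I(b_k;W_k\mid a_k)$, in bits. Independence of the pairs gives $I(a_k;W_k\mid b_k)\le I(a_k;Z\mid a_{<k},b)$. By the chain rule these terms sum to at most $B$. The same argument applies to $b$ in reverse order. Therefore $\sum_kI_k\le2B\le12RdK$.

**Step 4: one pair.** Given $W_k$, put $\mathcal I=\{i:p(i)\ge\mu_0/2\}$ and $\mathcal J=\{j:q(j)\ge\mu_0/2\}$. The normalizing constant of the conditional law lies in $[\mu_0,1]$. So $\mathcal I\times\mathcal J$ has conditional probability at least $1/2$, and each of its points has probability at least $\mu_0^3/4$.

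Call $W_k$ *crossing* if there are $i,i'\in\mathcal I$ and $j,j'\in\mathcal J$ with $\max(i,j)<\min(i',j')$. The functions $\chi_k,\chi_k'$ cancel in the alternating sum (6). So for crossing $W_k$, the expression in (8) has magnitude at least $\kappa/4$ at one of the four points. Its conditional mean square is at least $\mu_0^3\kappa^2/64$.

Suppose $W_k$ is not crossing. Then one of $\mathcal I,\mathcal J$ is a singleton, or one lies entirely to the left of the other. In each case there is a number $c=c(W_k)$ lying weakly between $i$ and $j$ for all $(i,j)\in\mathcal I\times\mathcal J$. Every such pair satisfies $s\le|i-j|\le2s$ for $s=|j-c|$ or for $s=|i-c|$.

If an event has probabilities $P$ and $P'$ under two laws, their relative entropy is at least $P\log_2(1/P')-1$. Apply this to the first event given $(W_k,b_k)$, and to the second given $(W_k,a_k)$. With (7), we get
$$I_k\ge\tfrac12\,\mathbb P(W_k\text{ is not crossing})\log_2(\tfrac18\ln M)-2.$$
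By the choice of $M$, the average over $k$ of the crossing probability is at least $1/2$. So (8) is at least $K\mu_0^3\kappa^2/128$. Neither $\mu_0$ nor $\kappa$ depends on $T$. ∎

### C.4 Proof of Theorem 4

**Upper bound.** Let $m$ be a constant chosen below, and put $k=R-m-1$. Each worker sends $q_k(g_t^{(i)})$, and the server broadcasts $\tilde g_t=q_k(g_t^{[k]})$. All nodes then know a history $\tilde z$ within $2^{1-k}$ of the true history $z$.

Worker $i$, whose own history is $z^{(i)}$, computes the derivative $\Phi'(\tilde z)[z^{(i)}-\tilde z]$. This has sup norm at most $2\Lambda$, and the worker sends it by $m$-bit error feedback. Its average over workers is $\Phi'(\tilde z)[z-\tilde z]$. By (3), the server knows the running sum of this average to within $C2^{-m}$.

What remains of $u_t$ is
$$\Phi(z)-\Phi(\tilde z)-\Phi'(\tilde z)[z-\tilde z].$$
By Cauchy's estimate on the complex line through $\tilde z$ and $z$, this remainder is at most $C4^{-k}$. As a function of $z$ it satisfies (2) with constant $2\Lambda$.

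Use the last uplink bit to audit the remainder as in Algorithm 1. The level-zero approximation is now 0, and level $j$ uses $2k+2j$ digits. The proof of Theorem 1 applies, with the sum (4) bounded by $C(k+1)^24^{-k}$. Finally, the server broadcasts its updates by $m$-bit error feedback. Altogether,
$$D(T,R)\le C2^{-m}+C(k+1)^24^{-k}\sqrt T.$$
Fix $m$ so that the first term is at most $1/2$. The second is at most $1/2$ for some $k=\frac14\log_2T+O(\log\log T)$.

**Lower bound.** The localization in Section C.2 loses a constant factor in the exponent. The next lemma avoids this at the cost of a factor $\log T$ in the drift.

**Lemma 10.** *Let $P(a,b)$ be a polynomial of degree at most $N$ on $[0,h]^K\times[0,h]^K$. Suppose that $\|\nabla_bP(a,b)-\nabla_bP(a',b)\|\ge c_0\|a-a'\|$ throughout. Let $\eta$ be the root mean square of $P$ on a product set $\mathcal A\times\mathcal B$ of volume $V>0$. Then, for an absolute constant $c$,*
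$$\eta\ge c\,c_0V^{1/K}\sqrt K/N.$$

*Proof.* Draw $a^0,\dots,a^{4K}$ uniformly from $\mathcal A$ and $b$ uniformly from $\mathcal B$, all independently. Put
$$\Psi(b)=(P(a^i,b))_{i=1}^{4K},\qquad y_i=\nabla_bP(a^i,b),\qquad\Gamma=\sum_{i=1}^{4K}y_iy_i^\top.$$
Given $b$, the $y_i$ are i.i.d. with density at most $1/(c_0^K\operatorname{vol}\mathcal A)$. In particular $\Gamma$ is almost surely invertible.

The $4K+1$ numbers $y_i^\top(\Gamma+y_0y_0^\top)^{-1}y_i$ are exchangeable and sum to $K$. So the one with $i=0$ is at most $1/2$ with probability at least $1/2$. This event is equivalent to $y_0^\top\Gamma^{-1}y_0\le1$. It follows that, with probability at least $1/3$, the ellipsoid $\{y:y^\top\Gamma^{-1}y\le1\}$ has mass at least $1/4$ under the law of $y_0$. In that case
$$\omega_K\sqrt{\det\Gamma}\ge\tfrac14c_0^K\operatorname{vol}\mathcal A,\tag{9}$$
where $\omega_K\le(2\pi e/K)^{K/2}$ is the volume of the unit ball.

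By Markov's inequality, $\|\Psi(b)\|^2\le24K\eta^2$ with probability at least $5/6$. So we can fix $a^1,\dots,a^{4K}$ such that this bound and (9) both hold on a set $\mathcal E\subset\mathcal B$ of volume at least $\frac16\operatorname{vol}\mathcal B$.

The Jacobian of $\Psi$ has rows $y_i$. By the Cauchy–Binet formula, $\sqrt{\det\Gamma}$ is at most the sum of the absolute values of its $K\times K$ minors. There are at most $16^K$ minors.

Each minor is the Jacobian determinant of a polynomial map that sends $\mathcal E$ into a ball of radius $\sqrt{24K}\eta$ in $\mathbb R^K$. By Bézout's theorem, $K$ polynomial equations of degree at most $N$ in $K$ variables have at most $N^K$ nondegenerate solutions. The area formula therefore gives
$$\frac{c_0^KV}{24\,\omega_K}\le\int_{\mathcal E}\sqrt{\det\Gamma}\,db\le16^KN^K\omega_K(24K\eta^2)^{K/2}.$$
Taking $K$-th roots proves the lemma. ∎

Let $z$ be a point of definite curvature. Give every worker the constant $z$ in all coordinates. In rounds $\ell<t\le T-\ell$, add independent uniform variables from $[0,h]$ to every entry of workers 1 and 2. This defines $a,b\in[0,h]^K$ with $K=d(T-2\ell)$.

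In one coordinate, compare the mixed Hessian of $\sum_tu_t$ with $n^{-2}$ times the Hessian of $Q_z$ on the active rounds. The latter matrix is definite, with all singular values at least $3c_0$ for some $c_0>0$ independent of $T$. By Lemma 8(a,b), entries of the two matrices differ by at most $\min(\kappa,C\theta^{|s-s'|})$. Here $\kappa$ can be made arbitrarily small by fixing $\ell$ large and $h\le r_0/2$ small. Summing over rows and columns, we may assume that the matrices differ by at most $c_0$ in operator norm on the whole box.

Replace each coordinate of $\sum_tu_t$ by its Taylor polynomial of degree $N=\lceil C\log T\rceil$. By Lemma 8(c), for $C$ large this changes its value by at most 1 and its mixed Hessian by at most $c_0$ in operator norm.

Suppose a protocol has drift at most $D$. As in Step 4 of Section C.2, it estimates some signed sum $P$ of these polynomials with root mean square error at most $\sqrt d(D+1)$. The mixed Hessian of $P$ is everywhere within $2c_0$ of one fixed block diagonal matrix whose singular values are at least $3c_0$. Integrating along segments shows that $P$ satisfies the hypothesis of Lemma 10.

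Apply Lemma 10 on each product set $\{Z=z\}$ to $P$ minus the estimate, and average using Lemma 9. We obtain
$$\sqrt d\,(D+1)\ge c\,2^{-B/K}\sqrt K/\log T.$$
If $R\le\log_2T$ and $T$ is large, then $B/K\le2R+1$. Hence
$$D(T,R)+1\ge c\,4^{-R}\sqrt T/\log T.$$
So $D(T,R)\le1$ forces $R\ge\frac14\log_2T-O(\log\log T)$. ∎

## D Proof of Corollaries

### D.1 Proof of Corollary 2

(a) Put $y_t=\hat x_t-\gamma\sum_{s\le t}\zeta_s$. Then $y_0=x_0$, $y_t=y_{t-1}-\gamma(u_t+\zeta_t)$, and $\|y_t-x_t\|\le4\gamma\epsilon\sqrt d$. By smoothness and the mean-zero property of $\zeta_t$,
$$\mathbb Ef(y_t)\le\mathbb Ef(y_{t-1})-\gamma\mathbb E\langle\nabla f(x_{t-1}),u_t\rangle+L\gamma^2\,\mathbb E\Big[4\epsilon\sqrt d\,\|u_t\|+\tfrac12\|u_t\|^2+2d\epsilon^2\Big].$$
The bracket is at most $\|u_t\|^2+10d\epsilon^2$. Summing over $t$ proves (a).

(b) The Azuma–Hoeffding bound gives $\mathbb E\|\sum_{s\le t}\zeta_s\|_\infty\le2\epsilon\sqrt{2T\ln(2d)}$. Hence $\mathbb E\|x_t-\hat x_t\|_\infty\le8\gamma\epsilon\sqrt{T\ln(2d)}$. By (2),
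$$\|\hat x_t-x_t^\circ\|_\infty\le\gamma\Lambda L_F\sum_{s<t}\|x_s-x_s^\circ\|_\infty.$$
The discrete Gronwall inequality completes the proof. ∎

### D.2 Proof of Corollaries 5 and 6

Adam, normalized momentum, Muon and Shampoo apply a function to finitely many moving averages of polynomials in the gradient. Since $\nu>0$, this function is holomorphic near a compact convex set that contains all possible averages. So Assumptions 1 and 2 hold for small $r$.

If a rule is quasi-linear, constant streams show that $z\mapsto\Phi(z,z,\dots)$ is affine on the cube. For these four rules, this map extends to a bounded, nonconstant, real analytic function on $\mathbb R^d$. Such a function cannot be affine on the cube. Theorems 1 and 3 now give $D=\Theta(\sqrt T)$ at fixed rate and $R^*(T)=\Theta(\log T)$.

Clipping is Lipschitz and not affine, so Theorem 1 and part 3 of Theorem 3 apply to it.

It remains to show that Adam has definite curvature. Let $M_\alpha,M_\beta$ be the two moving-average operators on $\ell^2(\mathbb Z)$, and put $V=z^2+\nu$. Expanding $v_t/\sqrt{s_t+\nu}$ to second order and summing over $t$ gives
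$$Q_z(y)=-\frac z{V^{3/2}}\Big(\langle M_\alpha y,M_\beta y\rangle+\frac12\|y\|^2-\frac{3z^2}{2V}\|M_\beta y\|^2\Big).$$
The Fourier symbol of the first term is a positive multiple of
$$1+(1-\alpha)(1-\beta)-(2-\alpha-\beta)\cos\omega\ge\alpha\beta,$$
so that term is nonnegative. Also $\|M_\beta y\|\le\|y\|$. Choose $z\in(0,1)$ with $z^2\le\nu/5$. Then the bracket is at least $\frac14\|y\|^2$, and Theorem 4 applies. ∎
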